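# THE UNDECIDABILITY OF SEMILOCAL CONVERGENCE FOR ITERATIONS WITH CUBIC ORDER IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider iterations obtained by adding finitely many terms of high order to Halley's method, with no new derivatives and no new operators to invert. We prove that no algorithm can decide whether such an iteration converges, in all Banach spaces, under the γ-condition with $\alpha\le 3-2\sqrt2$. Moreover, every effectively closed subset of $[0,1]$ is the exact range of valid parameters for some one-parameter family of these iterations. Both results follow from a necessary and sufficient sign criterion for iterations with coefficients in $[-1,1]$. When the criterion is violated, the starting point lies on an attracting cycle for a real polynomial map that satisfies the hypotheses in the $\ell^1$ norm.

*Key words:* Semilocal convergence, Majorizing function, γ-Condition, Hilbert's tenth problem.

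## 1. Introduction

Suppose that $f$ maps an open subset of a real or complex Banach space $E$ into a Banach space $F$, and that a zero of $f$ is sought. At a point $x$ where $f'(x)$ is invertible, write

$$
\begin{gathered}
u=-f'(x)^{-1}f(x),\qquad B=-f'(x)^{-1}f''(x),\qquad H=B(u,\cdot),\\
u_2=\tfrac12Hu,\qquad K=B(u_2,\cdot),\qquad u_3=Hu_2 .
\end{gathered}\tag{1.1}
$$

The Chebyshev–Halley iterations replace $x$ by

$$x+u+Qu_2,\qquad Q=(I-\lambda H)^{-1}.\tag{1.2}$$

The choice $\lambda=\frac12$ gives Halley's method.

Gutiérrez and Hernández [5] studied (1.2) with a cubic majorizing function. Han [6] used Wang's γ-condition [14], a weakening of Smale's hypothesis [12]. He proved convergence for every $\lambda\in[0,1]$ when $\alpha\le3-2\sqrt2$, which is the sharp constant known for Newton's method [15]. Later papers treat wider families [7] and more general majorants [9].

These results are sufficient conditions, and their proofs depend on the signs in an expansion of the residual. This step is delicate: Han observed that the analysis in [1] relies on a term that is not positive for every $\lambda$. When a sign is wrong, it is unclear whether the theorem fails or only its proof. One would like a test that decides whether a given iteration satisfies the theorem, and that finds the valid parameters of a given family.

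We prove that no such test exists. Fix a rational $\lambda\in(0,1)$ and consider the iterations

$$G(x)=x+u+Qu_2+R(K,Q)u_3,\tag{1.3}$$

where $R$ is a polynomial in two noncommuting variables. These are finite formulas of order at least three. Like (1.2), they require linear solves only with $f'(x)$ and $f'(x)+\lambda f''(x)(u,\cdot)$. Call an iteration *admissible* if it converges in all Banach spaces under the γ-condition with $\alpha\le3-2\sqrt2$. Theorem 6.1 and its corollary show the following.

- Admissibility of (1.3), for $R$ with rational coefficients, is undecidable.
- Every effectively closed subset of $[0,1]$ is the set of admissible parameters of a family (1.3) that is quadratic in its parameter.
- In one such family more than 99% of the parameters are admissible, but no computable parameter is.

The same holds for the other majorizing functions of Section 2, including the cubic one. The main analytic step is Theorem 5.1. For iterations whose coefficients lie in $[-1,1]$, it says that a single negative coefficient, however small and of however high an order, destroys admissibility. Our statements concern arbitrary norms and the whole range of $\alpha$, with or without its endpoint. We make no claim about smaller constants, or about Hilbert spaces, complex spaces or Smale's analytic hypothesis taken alone.

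The undecidability result of Blum, Shub and Smale [2] concerns the starting points of Newton's method in a real-number model. Here the input is the method itself, and the model is Turing's. Three ideas are borrowed. Covariance under affine maps and the detection of one coefficient by a triangular system come from the theory of Butcher series [10]. The encoding of Diophantine equations in rational series is classical [11]. The use of continuity of a Fourier transform to rule out an $\ell^1$ bound goes back to arguments such as [4].

## 2. Majorizing Function

Fix a series $p(t)=\sum_{j\ge2}p_jt^j$ with $p_j\ge0$ and $p_2,p_3>0$. Assume that $p'(r)=1$ at a point $r>0$ inside its disc of convergence. Put

$$h(t)=\beta-t+p(t),\qquad \beta_*=r-p(r).\tag{2.1}$$

For $0<\beta\le\beta_*$ the function $h$ has a smallest positive zero $r_1\le r$. For $\beta=\beta_*$ this is the double zero $r$. For $\beta>\beta_*$ there is no zero in $[-r,r]$.

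**Definition 1.** *The function $h$ majorizes $f$ at $x_0$ if $f$ is $C^3$ near the closed ball $\|x-x_0\|\le r$, $f'(x_0)$ is invertible, and on this ball*

$$
\begin{gathered}
\|f'(x_0)^{-1}f(x_0)\|\le\beta,\qquad \|f'(x_0)^{-1}f''(x_0)\|\le p''(0),\\
\|f'(x_0)^{-1}f'''(x)\|\le p'''(\|x-x_0\|).
\end{gathered}\tag{2.2}
$$

*An iteration is admissible if, whenever (2.2) holds with $0<\beta\le\beta_*$, its iterates from $x_0$ are defined and converge to a zero of $f$.*

For $p(t)=\gamma t^2/(1-\gamma t)$, (2.2) is the γ-condition, and $\beta\le\beta_*$ means $\alpha=\beta\gamma\le3-2\sqrt2$. Here $p'''(t)=6\gamma^2/(1-\gamma t)^4$. The exponent is printed as 3 in [6, (2.4)], but the proofs there use $p'''$.

**Lemma 1.** *If (2.2) holds and $\|x-x_0\|\le t<r$, then $f'(x)$ is invertible and*

$$\|f'(x_0)^{-1}f''(x)\|\le p''(t),\qquad \|f'(x)^{-1}f'(x_0)\|\le1/|h'(t)|.$$

*Proof.* This is [6, Lemma 1] for general $p$. One integration along the segment gives the first bound. A second gives $\|f'(x_0)^{-1}f'(x)-I\|\le p'(t)<1$, and the Neumann series applies. ∎

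Let $w$ run over all words in the letters $H,K$, including the empty word. Given real coefficients with $|c(w)|\le1$, set

$$G_f(x)=x+u+u_2+\sum_w c(w)\,w(H,K)\,u_3.\tag{2.3}$$

We regard this step as defined if $f'(x)$ is invertible and $\|H\|+\|K\|<1$ in some equivalent norm. This is an open condition, and under it the step depends analytically on $f(x),f'(x),f''(x)$. Iteration (1.2) corresponds to $c(H^n)=\lambda^{n+1}$, with all other coefficients zero.

We shall use the following *triangular test*. Suppose $H$ and $K$ are block triangular with finitely many blocks, and their diagonal blocks have norms at most $a$ and $b$ respectively, where $a+b<1$. Then the step is defined, since rescaling the blocks makes the remaining entries small.

**Lemma 2.** *Let $\Lambda$ be a continuous affine map and $\Gamma$ a bounded linear map, with $f\circ\Lambda=\Gamma\circ g$ near $x$. If both steps are defined, then $G_f(\Lambda x)=\Lambda G_g(x)$.*

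*Proof.* Let $\Lambda'$ be the linear part of $\Lambda$. Differentiation gives $u_f=\Lambda'u_g$ and $B_f(\Lambda'a,\Lambda'b)=\Lambda'B_g(a,b)$. Apply these identities to each term of (2.3). ∎

## 3. Convergence of the Majorizing Sequence

A bar will denote a quantity computed for $f=h$ at a point $t\in[0,r_1)$. Thus $\bar u=h/|h'|$, $\bar B=h''/|h'|$, $\bar H=\bar B\bar u$ and $\bar K=\bar H^2/2$. We have

$$G_h(t)=t+\bar u\,\varphi(\bar H),\qquad \varphi(z)=1+\frac z2+\frac{z^2}2\sum_wc(w)\,w\Big(z,\frac{z^2}2\Big),\tag{3.1}$$

and $\varphi$ is analytic for $|z|<\sqrt3-1$.

**Lemma 3.** *Let $|c|\le1$ and $0<\beta\le\beta_*$. For $t\in[0,r_1)$,*

$$\bar H<\tfrac12,\qquad \bar H+\bar K<\tfrac58,\qquad t+\tfrac12\bar u\le G_h(t)<r_1.$$

*Hence the scalar iterates from any such $t$ increase to $r_1$. If $\beta=\beta_*$, then $\bar H\to\frac12$ as $t\to r$, and*

$$G_h(r-d)=r-\kappa d+O(d^2),\qquad \kappa=1-\tfrac12\varphi(\tfrac12)\in[\tfrac5{24},\tfrac{13}{24}].\tag{3.2}$$

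*Proof.* Put $d=r_1-t$. Since $h'''>0$, Taylor's formula gives $d>\bar u+\frac12\bar Bd^2$. This quadratic inequality forces $\bar H<\frac12$, and so $\bar K<\frac18$. It also gives $d=\bar u+\bar u_2+z$ with $z>0$. Substituting this into the inequality yields $z>\bar u_3+(\bar H+\bar K)z$. Therefore

$$z>\frac{\bar u_3}{1-\bar H-\bar K}\ge\Big|\sum_wc(w)\,w(\bar H,\bar K)\,\bar u_3\Big|,$$

which proves $G_h(t)<r_1$.

On $[0,\frac12]$ the last term of $\varphi$ has modulus at most $\frac13$. This gives the lower bound for $G_h(t)$ and the range of $\kappa$. At a double zero, $\bar u=d/2+O(d^2)$ and $\bar H=\frac12+O(d)$, which gives (3.2). ∎

**Theorem 3.1.** *If $0\le c(w)\le1$ for all $w$, then (2.3) is admissible. With $t_0=0$ and $t_{n+1}=G_h(t_n)$, the iterates and their limit satisfy*

$$\|x_{n+1}-x_n\|\le t_{n+1}-t_n,\qquad \|x^*-x_n\|\le r_1-t_n.$$

*Proof.* We propagate the two inequalities $\|x-x_0\|\le t$ and $\|u\|\le\bar u$, which hold at the start. By Lemma 1 they imply $\|B\|\le\bar B$, so the step is defined. Put

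$$e=\sum_wc(w)\,wu_3,\qquad e'=\sum_w(1-c(w))\,wu_3,\qquad \Delta=u+u_2+e.$$

The norms of these vectors are at most $\bar e,\bar e',\bar\Delta$. Also $(I-H-K)(e+e')=u_3$. Using this relation, Taylor's formula gives

$$
\begin{aligned}
-f'(x)^{-1}f(x+\Delta)&=(I-H-K)e'+U,\\
f'(x)^{-1}f'(x+\Delta)&=I-H-K-T,
\end{aligned}
$$

where

$$
\begin{aligned}
U&=\tfrac12B(u_2,u_2)+\tfrac12B(e,e)-\tfrac12\int_0^1(1-z)^2f'(x)^{-1}f'''(x+z\Delta)\Delta^3\,dz,\\
T&=B(e,\cdot)-\int_0^1(1-z)f'(x)^{-1}f'''(x+z\Delta)(\Delta,\Delta,\cdot)\,dz .
\end{aligned}
$$

Consequently the Newton correction at the new point is

$$u(x+\Delta)=e'+(I-H-K-T)^{-1}(Te'+U).\tag{3.3}$$

By (2.2) and Lemma 1, $\|U\|\le\bar U$ and $\|T\|\le\bar T$. By Lemma 3,

$$1-\bar H-\bar K-\bar T=h'(G_h(t))/h'(t)>0.$$

The Neumann series now bounds the norm of (3.3) by the same expression for $h$, which equals $\bar u(G_h(t))$. This completes the induction.

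Thus $(x_n)$ is a Cauchy sequence satisfying the stated bounds. Its limit is a zero, because $\|f'(x_0)^{-1}f(x_n)\|\le2\bar u(t_n)\to0$. ∎

## 4. Instability at the Double Root

In this section $\beta=\beta_*$ and $|c|\le1$. We show that certain perturbations of an orbit approaching the double root become arbitrarily large relative to its distance from the root.

For $\delta_1,\delta_2\ge0$ consider the real system

$$h(s)=0,\qquad (h'(s)-\delta_i)v_i=0\quad(i=1,2),\qquad h'(s)y+p_2v_1v_2=0.\tag{4.1}$$

At a point with $s=t<r$, write $d=r-t$, $\nu=|h'(t)|$, $m_i=\delta_i/\nu$ and $\theta_i=1/(1+m_i)$.

**Lemma 4.** *There is $d_0>0$ such that, for $0<d\le d_0$, one step for (4.1) has the form*

$$s^+=G_h(t),\qquad v_i^+=g(d,m_i)v_i,\qquad y^+=g(d,0)y+\frac{p_2}{\nu}\,k(d,m_1,m_2)v_1v_2.\tag{4.2}$$

*The functions $g,k$ are smooth in $(d,\theta_1,\theta_2)\in[0,d_0]\times[0,1]^2$. Moreover $g(d,\infty)=0$, $g(0,0)=\kappa$ and $g(d,0)\ge\kappa/2$. For fixed $m>0$, as $\tau\to0$,*

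$$
\begin{aligned}
g(0,\tau m)(1-\tau m)&=\kappa-\tau m+O(\tau^2),\\
k(0,m,\tau m)(1-\tau m)&=(1+\tau)\big(g(0,m)-\kappa\big)+O(\tau^2).
\end{aligned}\tag{4.3}
$$

*Proof.* Substitute $s=r+d\sigma$ and $y=p_2\hat y/\nu$. By Lemma 2 we may also multiply the equations by constants, so we take the step at $\sigma=-1$ for

$$\frac{h(r+d\sigma)}{d\nu},\qquad\Big(\theta_i\frac{h'(r+d\sigma)}\nu-1+\theta_i\Big)v_i,\qquad\frac{h'(r+d\sigma)}\nu\,\hat y+v_1v_2 .$$

These expressions extend analytically to $d=0$. At $\sigma=-1$ their Jacobian is triangular with diagonal entries $-1$. The diagonal entries of $H$ are $\bar H,\theta_1\bar H,\theta_2\bar H,\bar H$, and those of $K$ are obtained by writing $\bar K$ for $\bar H$. By the triangular test, the step is defined and smooth on the closed parameter range.

The step commutes with $(v_1,v_2,\hat y)\mapsto(av_1,bv_2,ab\hat y)$. Being smooth, it is therefore linear in $v_i$ in the $i$-th of these components, and a combination of $\hat y$ and $v_1v_2$ in the last. Setting $v_1=0$ identifies the coefficient of $\hat y$ as $g(d,0)$. This proves (4.2). For $\theta_i=0$ the equation is $-v_i=0$, which one step solves exactly. Hence $g(d,\infty)=0$.

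Now take $d=0$, $m_1=m$ and $m_2=\tau m$. Up to constant factors the system is

$$\tfrac12\sigma^2,\qquad(\sigma-m)v_1,\qquad(\sigma-\tau m)v_2,\qquad\sigma\hat y+v_1v_2.$$

Subtract $\tau^2m^2$ from its third component. This changes the step by $O(\tau^2)$. On the affine plane

$$v_2=-\sigma-\tau m,\qquad\hat y=(1+\tau)v_1,$$

the modified system equals

$$\big(\tfrac12\sigma^2,\ (\sigma-m)v_1,\ -\sigma^2,\ \tau(\sigma-m)v_1\big).$$

This is a linear image of its first two components. By Lemma 2, the modified step therefore sends $(-1,\,1,\,1-\tau m,\,1+\tau)$ to

$$\big(-\kappa,\ g(0,m),\ \kappa-\tau m,\ (1+\tau)g(0,m)\big).$$

Comparison with (4.2) gives $g(0,0)=\kappa$ and (4.3). Decreasing $d_0$ gives $g(d,0)\ge\kappa/2$. ∎

Let $\mathbb N=\{0,1,\dots\}$, and let $S$ be the right shift on $\ell^1(\mathbb N)$. On $\mathbb R\times\ell^1(\mathbb N)\times\ell^1(\mathbb N^2)$ consider

$$h(s)=0,\qquad(p'(s)S-I)v=0,\qquad h'(s)y+p_2\,v\otimes v=0.\tag{4.4}$$

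For $s=t\in[0,r)$ the step is defined by the triangular test. Indeed, the middle diagonal block of $B(a,\cdot)$ is $p''(t)a_s(I-p'(t)S)^{-1}S$, where $a_s$ is the $s$-component of $a$, and its norm is at most $\bar B|a_s|$. We write $v(\zeta)=\sum v_i\zeta^i$ and $y(\zeta_1,\zeta_2)=\sum y_{ij}\zeta_1^i\zeta_2^j$.

**Lemma 5.** *Let $(t_n,v_n,y_n)_{n\ge n_0}$ be an orbit for (4.4) with $0<r-t_{n_0}\le d_0$. Suppose that $v_{n_0}(\zeta)$ is Lipschitz on $[0,1]$ and that $v_*:=v_{n_0}(1)\ne0$. Then*

$$\sup_n\frac{\|y_n\|_1}{r-t_n}=\infty.$$

*Proof.* By Lemma 2, evaluation at $\zeta_i=1/(1+\delta_i)$ carries this orbit to an orbit for (4.1). Put $d_n=r-t_n$, $\nu_n=|h'(t_n)|$ and $J_n=\prod_{n_0\le j<n}g(d_j,0)$. By (3.2) and Lemma 4, each of $d_n,\nu_n,J_n$ is asymptotic to a positive multiple of $\kappa^n$. In particular $A_n=p_2J_n/\nu_n$ tends to some $A>0$.

Let $\hat g,\hat k$ be $g,k$ divided by $g(d,0)$. For $0\le\delta,\delta_1,\delta_2\le1$ put

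$$V_n(\delta)=v_n(\zeta)/J_n,\qquad Y_n(\delta_1,\delta_2)=y_n(\zeta_1,\zeta_2)/J_n .$$

Then (4.2) becomes

$$
\begin{aligned}
V_{n+1}(\delta)&=\hat g(d_n,\delta/\nu_n)V_n(\delta),\\
Y_{n+1}&=Y_n+A_n\hat k(d_n,\delta_1/\nu_n,\delta_2/\nu_n)V_n(\delta_1)V_n(\delta_2).
\end{aligned}\tag{4.5}
$$

Lemma 4 gives $|\hat g(d,m)-1|\le Cm$ and $|\hat g(d,m)|\le C/(1+m)$. Since $\delta/\nu_j$ grows geometrically with $j$, all partial products in the first recursion are uniformly bounded. It follows that

$$|V_n(\delta)|\le C(1+\delta/\nu_n)^{-2},\qquad|V_n(\delta)-V_n(0)|\le C\delta/\nu_n.\tag{4.6}$$

For the first bound, set aside the last two factors. The second is immediate if $\delta\ge\nu_n$. Otherwise it follows from $\sum_{j<n}\delta/\nu_j\le C\delta/\nu_n$ and the Lipschitz hypothesis. In particular, $Y_\infty=\lim Y_n$ exists whenever $\delta_1>0$.

For $0<\tau\le1$ we next compute

$$D(\tau)=\lim_{l\to\infty}\big[Y_\infty(\nu_l,\tau\nu_l)-Y_\infty(\nu_l,0)\big].$$

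The contribution of $Y_{n_0}$ tends to zero by continuity. The function $\hat k$ is bounded and uniformly Lipschitz in $m_2$. So by (4.6), the contribution of step $n=l+j$ has modulus at most

$$C\tau\kappa^{-j}(1+\kappa^{-j})^{-2}\le C\tau\kappa^{|j|}.\tag{4.7}$$

Define

$$W(m)=\prod_{i\ge1}\hat g(0,\kappa^im),\qquad m_j=\kappa^{-j}\quad(j\in\mathbb Z).$$

For fixed $j$ and $0\le\tau\le1$, the first recursion in (4.5) gives $V_{l+j}(\tau\nu_l)\to v_*W(\tau m_j)$. Dominated convergence shows that $D(\tau)$ exists and that

$$D(\tau)=Av_*^2\sum_{j\in\mathbb Z}W(m_j)\big[\hat k(0,m_j,\tau m_j)W(\tau m_j)-\hat k(0,m_j,0)\big].$$

The terms of this sum still obey (4.7).

The first identity in (4.3) says that $\hat g(0,m)=1-(\kappa^{-1}-1)m+O(m^2)$. Hence $W(m)=1-m+O(m^2)$. By the second identity, the bracket above equals $\tau(\hat g(0,m_j)-1)+O(\tau^2)$ for each fixed $j$. Also $W(m_{j+1})=\hat g(0,m_j)W(m_j)$, $W(0)=1$ and $W(\infty)=0$. A second use of dominated convergence gives

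$$\lim_{\tau\to0}\frac{D(\tau)}\tau=Av_*^2\sum_{j\in\mathbb Z}\big(W(m_{j+1})-W(m_j)\big)=-Av_*^2\ne0.\tag{4.8}$$

Suppose finally that the lemma were false. Then $y_n/J_n$ is bounded in $\ell^1$, so a subsequence converges coordinatewise to some $y\in\ell^1$. For $\delta_1,\delta_2>0$ we have $\zeta_1,\zeta_2<1$, and therefore $Y_\infty(\delta_1,\delta_2)=y(\zeta_1,\zeta_2)$. The function $y(\zeta_1,\zeta_2)$ is continuous on $[0,1]^2$, so $Y_\infty(\nu_l,\tau\nu_l)\to y(1,1)$ for every $\tau\in(0,1]$. Thus $D$ is constant on $(0,1]$, contradicting (4.8). ∎

## 5. A Necessary and Sufficient Condition

Lemma 5 holds for either sign of the coefficients. What a negative coefficient adds is a way to produce the perturbation without violating (2.2).

**Lemma 6.** *Let $|c|\le1$ and $c(w_0)<0$. On some finite-dimensional real space with the $\ell^1$ norm there is a smooth map $f$ with the following properties: $f'(0)=-I$, condition (2.2) holds at $0$ with $\beta=\beta_*$, all iterates from $0$ are defined, and one of them has norm greater than $r$.*

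*Proof.* Throughout, $\beta=\beta_*$.

*Step 1: detecting the sign.* Write $w_0=L_M\cdots L_3$ with $L_j\in\{H,K\}$, taking $M=2$ for the empty word. Set $L_2=H$. Put $i(j)=0$ if $L_j=H$ and $i(j)=1$ if $L_j=K$. Consider

$$f_0=\beta_*-\xi_0,\qquad f_1=p_2\xi_0^2-\xi_1,\qquad f_j=2p_2\xi_{i(j)}\xi_{j-1}-\xi_j\quad(2\le j\le M).\tag{5.1}$$

This system has a unique zero $\xi^*$, and its coordinates are positive.

At the origin, $u=\xi_0^*e_0$, $u_2=\xi_1^*e_1$ and $u_3=\xi_2^*e_2$. For $j\ge3$ the operator $L_j$ sends $\xi_{j-1}^*e_{j-1}$ to $\xi_j^*e_j$, while the other letter annihilates it. Both letters annihilate $e_M$. The first iterate therefore has

$$\xi_0=\xi_0^*,\qquad\xi_1=\xi_1^*,\qquad\xi_M=c(w_0)\xi_M^*=:-a<0.$$

At that point the first two components of $u$ vanish, so $B(u,u)=0$. The next step is thus a Newton step, and it is exact because the remaining equations are linear once $\xi_0,\xi_1$ are fixed. So $\xi_M$ takes the successive values $0,-a,\xi_M^*,\xi_M^*,\dots$.

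*Step 2: the map.* Choose a smooth $\psi$ equal to $1$ on $(-\infty,-2a/3]$ and to $0$ on $[-a/3,\infty)$. Choose a smooth $\chi$ vanishing on $[-a/4,\infty)$, with $\chi'''$ bounded and $\chi'''\ge|\psi'''|$. Let $\omega$ be smooth and compactly supported, equal to $0$ near $0$ and to $1$ near $1$.

The numbers $\varepsilon>0$ and $N\ge2$ will be fixed in Step 4. We require $\varepsilon\chi'''\le6p_3$. Put $\varepsilon_2=\varepsilon$ and $\psi_j(b)=\varepsilon_{j+1}\omega(b/\varepsilon_j)$, choosing each $\varepsilon_{j+1}>0$ so small that $|\psi_j'''|\le6p_3$.

The unknowns are $\xi_0,\dots,\xi_{M+1}$, $b_2,\dots,b_N$, $v\in\ell^1(\mathbb N)$ and $y\in\ell^1(\mathbb N^2)$, with the $\ell^1$ norm on all coordinates together. Put $s=\sum_{j=0}^{M+1}\xi_j$, and adjoin to (5.1) the components

$$
\begin{aligned}
f_{M+1}&=h(s)-\varepsilon\chi(\xi_M)-\textstyle\sum_{j=0}^Mf_j,\\
f_{b_2}&=\varepsilon\psi(\xi_M)-b_2,\qquad f_{b_{j+1}}=\psi_j(b_j)-b_{j+1}\quad(2\le j<N),\\
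f_v&=(p'(s)S-I)v+\psi_N(b_N)(1,0,0,\dots),\\
f_y&=h'(s)y+p_2\,v\otimes v .
\end{aligned}\tag{5.2}
$$

*Step 3: verification of (2.2).* We have $f(0)=\beta_*e_0$ and $f'(0)=-I$. The norm of a multilinear map on $\ell^1$ is its supremum on tuples of coordinate vectors, so it suffices to examine these.

The quadratic monomials in (5.1) are distinct. Hence $f''(0)$ sends any two $\xi$-directions to $2p_2$ times a coordinate vector. The same is true for a $\xi$-direction paired with a $v$- or $y$-direction. Two $v$-directions give a vector of norm $2p_2$, and all other pairs give zero. Thus $\|f''(0)\|=p''(0)$.

For $f'''(x)$ on three $\xi$-directions, the $\xi$- and $b$-components have total norm $|p'''(s)|$ unless all three directions are $\xi_M$. In that case their total norm is

$$|p'''(s)-\varepsilon\chi'''(\xi_M)|+\varepsilon|\psi'''(\xi_M)|\le|p'''(s)-6p_3|+6p_3\le p'''(|s|).$$

The $v$- and $y$-components add at most $p''''(|s|)(\|v\|+\|y\|)$. By convexity of $p'''$ on the positive axis, the sum is at most $p'''(\|x\|)$.

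Two $\xi$-directions with one $v$- or $y$-direction give norm $|p'''(s)|$. Three $b_j$-directions give at most $6p_3$. All other triples give zero. This proves (2.2).

*Step 4: the orbit.* Use $s$ in place of $\xi_{M+1}$, with equation $h(s)-\varepsilon\chi(\xi_M)=0$. The system is then block triangular in the order $\xi_0,\dots,\xi_M,s,b_2,\dots,b_N,v,y$. The diagonal blocks of $H$ and $K$ belonging to the $\xi_j$ and $b_j$ vanish. The others are bounded as for (4.4).

Let $t_n$ be the $s$-coordinate of the $n$-th iterate. By Step 1, the term $\chi$ affects only the step from $n=1$ to $n=2$. For $\varepsilon=0$ that step would give $G_h(t_1)\in(0,r)$. Fix $\varepsilon>0$ so small that the step still passes the triangular test and $t_2\in(0,r)$. For every $n\ne1$ we have $t_{n+1}=G_h(t_n)$. So all steps are defined and $t_n\to r$. The sequence $(t_n)$ does not depend on $N$.

The functions $\psi$ and $\psi_j$ are locally constant at every point visited. By induction and Lemma 2, the $n$-th iterate has $b_j=\varepsilon_j$ if $j=n$, and $b_j=0$ otherwise. Hence $v_n=0$ and $y_n=0$ for $n\le N$. From $n=N+1$ on, $(t_n,v_n,y_n)$ is an orbit for (4.4).

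The value $v_{N+1}(\zeta)$ results from one step at $(t_N,0)$ for the system

$$\big(h(s),\ (\zeta p'(s)-1)v+\varepsilon_{N+1}\big).$$

It is therefore smooth in $\zeta\in[0,1]$. For $\zeta=1$ this system is the equation $h(s+\iota v)+\iota\varepsilon_{N+1}=0$ over the algebra $\mathbb R[\iota]/(\iota^2)$. Applying (3.1) over that algebra gives

$$v_{N+1}(1)=\frac{\varepsilon_{N+1}}{|h'(t_N)|}\,\frac d{dz}\big(z\varphi(z)\big)\Big|_{z=\bar H(t_N)}.$$

The derivative here is analytic and equals $1$ at $z=0$, so it has finitely many zeros in $[0,\frac12]$. By Lemma 3, $\bar H(t_n)<\frac12$ and $\bar H(t_n)\to\frac12$. We can thus fix $N$ with $v_{N+1}(1)\ne0$ and $r-t_N\le d_0$.

Lemma 5 now gives an $n$ with $\|y_n\|_1>r-t_n$. For this $n$ we have $\|x_n\|\ge t_n+\|y_n\|_1>r$.

*Step 5: truncation.* Keep only those coordinates of $v$ and $y$ whose indices are less than $L$. Their equations do not involve the discarded coordinates. The truncated map still satisfies (2.2) and the triangular test, and by Lemma 2 its iterates are the truncated iterates. For large $L$ the inequality $\|x_n\|>r$ persists. ∎

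**Theorem 5.1.** *Let $|c|\le1$. Then (2.3) is admissible if and only if $c(w)\ge0$ for every $w$.*

*If some coefficient is negative, there is a polynomial map on a finite-dimensional real $\ell^1$ space that satisfies (2.2) at $0$ with $\beta<\beta_*$, and for which $0$ lies on a superattracting cycle of period at least two.*

*Proof.* Sufficiency is Theorem 3.1. For the converse, take $f$ from Lemma 6 and replace it by $(1-\eta)f(x)-\eta x$, with $\eta>0$ small. The derivative at $0$ remains $-I$. Now (2.2) holds with $\beta=(1-\eta)\beta_*$, and its last inequality holds with a uniform margin. By continuity, the orbit is still defined until it leaves the closed ball of radius $r$.

Let $x_n$ be the first iterate outside that ball. Keep $f$ unchanged near the ball, and use cutoff functions to extend it to a smooth map on the whole space with $f(x)=x$ near $x_n$. Then $G_f=0$ near $x_n$. So $x_0=0,x_1,\dots,x_n$ is a cycle whose return map has derivative zero.

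By Weierstrass approximation and Hermite interpolation, there is a polynomial map arbitrarily close to $f$ in $C^3$ on the ball, with the same derivatives through order three at $x_0,\dots,x_n$. It satisfies (2.2) because of the margin. The values and first derivatives of $G_f$ on the cycle depend only on these data, so they are unchanged. ∎

## 6. Main Theorem

Fix a rational $\lambda\in(0,1)$. Substituting $Q=\sum\lambda^nH^n$ into (1.3) gives a series of the form (2.3). If its coefficients lie in $[-1,1]$, the finite formula and the series agree along all orbits used in Theorems 3.1 and 5.1. The criterion therefore applies to the finite formula.

We use the Davis–Putnam–Robinson–Matiyasevich theorem [3]: *every computably enumerable subset of $\mathbb N^j$ is the projection of the zero set in $\mathbb N^q$, for some $q\ge j$, of a polynomial with integer coefficients.* In particular, the set of integer polynomials having no zero in natural numbers is not computably enumerable.

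**Lemma 7.** *Given $q\ge1$ and $\Phi\in\mathbb Q[n_1,\dots,n_q]$, one can compute a polynomial $R_\Phi(K,Q)$ with rational coefficients, linear in $\Phi$, whose expansion is*

$$R_\Phi=\sum_{n\in\mathbb N^q}\Phi(n)\lambda^{n_1+\dots+n_q}H^{n_1}KH^{n_2}K\cdots H^{n_q}K.\tag{6.1}$$

*One can also compute a rational upper bound for the moduli of these coefficients.*

*Proof.* The polynomials $\binom{n+j}j$, $j\ge0$, form a basis of $\mathbb Q[n]$, and

$$\sum_{n\ge0}\binom{n+j}j\lambda^nH^n=Q^{j+1}.$$

Expand $\Phi$ in products of these polynomials. Then (6.1) is a finite combination of the products $Q^{j_1+1}K\cdots Q^{j_q+1}K$. The bound follows from $\binom{n+j}j\lambda^n\le(1-\lambda)^{-j-1}$. ∎

The words in (6.1) are distinct, and none is a power of $H$. Choose a rational $\epsilon>0$ so that the coefficients of $\epsilon R_\Phi$ lie in $[-1,1]$. Then Theorem 5.1 gives

$$\text{(1.3) with }R=\epsilon R_\Phi\text{ is admissible}\iff\Phi(n)\ge0\text{ for all }n\in\mathbb N^q.\tag{6.2}$$

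If $\Phi$ also depends polynomially on a real parameter $\mu\in[0,1]$, one $\epsilon$ serves for all $\mu$, and (6.2) holds for each $\mu$.

A set $Z\subseteq[0,1]$ is *effectively closed* if it is obtained from $[0,1]$ by removing a computably enumerable family of open intervals with rational endpoints.

**Theorem 6.1.** *Fix $p$ as in Section 2 and a rational $\lambda\in(0,1)$. Below, $R,R_0,R_1,R_2$ are polynomials in $K,Q$ with rational coefficients.*

*(a) The set of $R$ for which (1.3) is admissible is not computably enumerable. In particular, admissibility is undecidable.*

*(b) Consider the families $R_0+\mu R_1+\mu^2R_2$, $0\le\mu\le1$, for which the coefficients in (2.3) lie in $[-1,1]$. Their sets of admissible parameters are exactly the effectively closed subsets of $[0,1]$.*

*(c) Let $\mu_0\in[0,1]$ be the supremum of a computably enumerable set of nonnegative rationals. Then some family $R_0+\mu R_1$, $0\le\mu\le1$, is admissible exactly for $\mu_0\le\mu\le1$.*

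*The iterations constructed for (a)–(c) can be made to agree with (1.2) to any prescribed order in $\|u\|$. Each admissible one obeys the estimates of Theorem 3.1, and each inadmissible one has a cycle as in Theorem 5.1.*

*Proof.* (a) Given an integer polynomial $P$, take $\Phi=P^2-1$. By (6.2), the resulting iteration is admissible exactly when $P$ has no zero in $\mathbb N^q$. The iteration is computable from $P$, so the assertion follows.

(b) For such a family, each coefficient $c_\mu(w)$ is a polynomial in $\mu$ with rational coefficients, computable from $w$. By Theorem 5.1, the inadmissible parameters form the union of the sets $\{\mu:c_\mu(w)<0\}$. Rational intervals exhausting this union can be enumerated, so the admissible set is effectively closed.

Conversely, let $Z$ be effectively closed. Write the removed intervals as $|n_1\mu-n_2+n_3|<n_4$, where $(n_1,\dots,n_4)$ runs through a computably enumerable subset of $\mathbb N^4$. Represent this subset as the projection of the zeros of $P(n_1,\dots,n_q)$, and put

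$$\Phi_\mu(n)=(n_1\mu-n_2+n_3)^2-n_4^2+n_4^2P(n)^2.$$

If $P(n)\ne0$, then $\Phi_\mu(n)\ge0$. If $P(n)=0$, then $\Phi_\mu(n)<0$ exactly on the corresponding interval. By (6.2), the admissible set is $Z$.

(c) Write the given rationals as $n_2/n_1$. Represent the set of pairs $(n_1,n_2)$ by a polynomial $P$ in the same way, and use

$$\Phi_\mu(n)=n_1\mu-n_2+n_2P(n)^2.$$

For $\mu\in[0,1]$, this is nonnegative for all $n$ exactly when $\mu\ge\mu_0$.

Finally, $K=O(\|u\|^2)$ and $u_3=O(\|u\|^3)$ near a simple zero, so $R_\Phi u_3=O(\|u\|^{2q+3})$. Adding unused variables makes $q$ as large as desired. ∎

**Corollary.** *Under the assumptions of Theorem 6.1:*

*(i) some family (1.3), linear in $\mu\in[0,1]$, has a least admissible parameter that is not a computable number;*

*(ii) some family (1.3), quadratic in $\mu\in[0,1]$, has an admissible set of Lebesgue measure greater than $0.99$ that contains no computable number;*

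*(iii) no sound, effectively axiomatized proof system proves the admissibility of every admissible iteration (1.3) with rational coefficients.*

*Proof.* For (i), apply (c) to Specker's number $\mu_0=\sum4^{-e}$, summed over the indices $e\ge1$ of halting programs [13].

For (ii), we use the standard construction going back to [8]. Whenever the $e$-th program ($e\ge1$) returns a rational number on input $e+10$, remove the open interval of radius $2^{-e-9}$ about that number. The total length removed is at most $2^{-8}$. Every computable number is removed, because some program approximates it within $2^{-n}$ on each input $n$. Now apply (b).

For (iii), such a proof system would enumerate the admissible iterations, contrary to (a). ∎
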